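# The Number of Experiments Needed to Learn to Track an Unstable Trajectory under Small Process Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note determines how many experiments are needed to learn a controller that keeps an unknown, time-varying, nonlinear plant close to a given unstable trajectory of length $N$. The state is measured exactly, the disturbances have size $\sigma$, and an experiment ends when the state leaves a fixed tube. The linearization is invertible and uniformly controllable, with bounds given by a sufficiently large constant, and the singular values of its transition matrices grow at known rates $\lambda_1\ge\dots\ge\lambda_n$, up to a tolerance $\epsilon$. For small noise and long horizons, the minimax number of experiments is $(\mathcal H+O(\epsilon))N/\log(1/\sigma)$, where $\mathcal H=\lambda_1+\sum_{j=1}^n\max\{0,(\lambda_1+\dots+\lambda_j)/j\}$. The lower bound holds for every adaptive randomized method. The upper bound is attained by a least-squares algorithm that needs no initial stabilizing controller and never leaves the tube. If only an upper bound $\lambda$ on the growth rate is given, the corresponding constant is $(n+1)\lambda$.**

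***Index Terms*—Data-driven control design, iterative linear quadratic control, sample complexity, Lyapunov exponents, fundamental limitations.**

## I. Introduction

Iterative linear quadratic (LQ) methods improve a trajectory by solving an LQ problem around it [1]. When the plant is unknown, the local problem has to be estimated from experiments that stay near that trajectory [2]–[4]. Each experiment yields one sample at every time step, so a long horizon seems to come for free. Indeed, Possieri, Incremona, Calafiore and Ferrara [2] showed that $\frac12(n+m+1)(n+m+2)$ generic noise-free experiments determine all the Q-factors of a time-varying LQ tracking problem with $n$ states and $m$ inputs, whatever the horizon. They then applied this estimator to nonlinear plants by taking small perturbations of a nominal trajectory.

This presupposes that the experiments can be carried out. Along an unstable trajectory, process noise drives the state away however small the perturbations are. Feedback would prevent this, but the feedback at time $k$ must be designed from experiments that have already reached time $k$. The guarantees of Pfrommer et al. [5], who use learned gains to avoid an exponential dependence on the horizon, allow measurement noise but no process noise. The cost of learning to stabilize has been studied for time-invariant linear plants [6]–[8], and for time-varying ones along a single run [9], [10]. These works do not give the number of repeated experiments needed to get through a long unstable maneuver.

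Here we determine this number to leading order, in the minimax sense, for small noise and uniformly controllable plants with invertible linearization. Let $\lambda_1\ge\dots\ge\lambda_n$ be the growth rates of the linearization, with $\lambda_1>0$, and set

$$\bar\lambda_0=\lambda_1,\qquad \bar\lambda_j=\frac{\lambda_1+\dots+\lambda_j}{j},\qquad \mathcal H=\sum_{j=0}^n\max\{0,\bar\lambda_j\}.\tag{1}$$

If these rates are known and hold uniformly up to $\epsilon$, then $(\mathcal H+O(\epsilon))N/\log(1/\sigma)$ experiments are necessary and sufficient. They also suffice to identify the whole linearization, so the same count is the price of one data-driven iterative LQ step.

The formula has a simple reading. On a stretch of the horizon that has been visited $j\le n$ times, the best achievable growth rate of the tracking error is $\bar\lambda_j$. Each experiment can afford a total logarithmic growth of $\log(1/\sigma)$.

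The result is a counterpart, for learning, of the data-rate theorem [11], [12] and of limits on control with uncertain parameters [13]. Differently from the data-rate theorem, the relevant quantity is not the entropy $\sum_i\max\{0,\lambda_i\}$: neutral and stable modes also contribute to $\mathcal H$.

Several tools are borrowed. The lower bound adapts the volume argument of [11], [12] by means of the covering proof of the maximal inequality [14]. The algorithm acts once every $\tau$ steps, as in [8], with a multi-step predictive controller [15]. Geometric means of singular values arise in it for the same reason as in the analysis of Krylov methods [16].

## II. A Lower Bound for Stochastic Tracking Problems

### A. Learning to track a nominal trajectory

Consider the plant

$$\xi_{k+1}=f_k(\xi_k,\nu_k)+w_k,\qquad k=0,\dots,N-1,$$

with $\xi_k\in\mathbb R^n$, $\nu_k\in\mathbb R^m$ and unknown $f_k$. A nominal trajectory $(\bar\xi_k,\bar\nu_k)$ is given, and $x_k=\xi_k-\bar\xi_k$, $u_k=\nu_k-\bar\nu_k$ are the deviations from it. Fix a tube radius $r>0$, a noise level $\sigma>0$ and an integer $L$.

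**Assumption 1** (Small noise). There are matrices $A_k,B_k$ such that, in every run and whenever $\|x_k\|,\|u_k\|\le r$,

$$\|x_{k+1}-A_kx_k-B_ku_k\|\le\sigma+L(\|x_k\|+\|u_k\|)^2 .$$

This holds for $f_k$ with bounded second derivatives if the disturbance and the defect of the nominal trajectory add up to at most $\sigma$. The disturbances may be adversarial. Let $\Phi_{l,k}=A_{l-1}\cdots A_k$, and let $s_i(\cdot)$ denote the $i$-th largest singular value.

**Assumption 2** (Uniform controllability). One has $\|A_k\|,\|A_k^{-1}\|,\|B_k\|\le L$, and $\sum_{t=l-L}^{l-1}\Phi_{l,t+1}B_tB_t^\top\Phi_{l,t+1}^\top\succeq L^{-1}I$ for $L\le l\le N$.

**Assumption 3** (Growth rates). For some $\epsilon>0$, all $k\le l$ and all $i$,

$$L^{-1}e^{(\lambda_i-\epsilon)(l-k)}\le s_i(\Phi_{l,k})\le Le^{(\lambda_i+\epsilon)(l-k)}.$$

A *learner* knows the nominal trajectory and all these constants. In an *experiment*, it requests an initial deviation and obtains it up to an error $w_{-1}$ of norm at most $\sigma$. It then measures $x_k$ and chooses $u_k$ by any measurable, possibly randomized, function of all past data. The experiment ends at time $N$, when the learner stops it, or as soon as $\|x_k\|>r$. It is *completed* if $\|x_k\|\le r$ for all $k\le N$.

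After its experiments the learner returns a policy, and it *succeeds* if a fresh run of this policy is completed. Let $S^\star(N,\sigma)$ be the least $S$ for which some learner using at most $S$ experiments succeeds with probability at least $1/2$ on every admissible plant.

Throughout, time is divided into *blocks* of $\tau$ steps, and we write

$$y_b=x_{b\tau},\qquad \mu_i=e^{\tau\lambda_i},\qquad p_j=\mu_1\cdots\mu_j,\qquad \bar\mu_j=e^{\tau\bar\lambda_j}.$$

The $j$-th exterior power of a matrix $F$ is $\wedge^jF$, so that $\|\wedge^jF\|=s_1(F)\cdots s_j(F)$.

### B. The number of experiments that are necessary

**Theorem 1** (Lower bound). *Let $\lambda_1>0$ and $\epsilon>0$. There are $L_0$ and $C$, depending only on $n$, $\lambda_1,\dots,\lambda_n$ and $\epsilon$, with the following property. Let $m\ge1$, $L\ge L_0$, $0<\sigma\le r$ and $N\ge C$. If a learner uses at most*

$$S\le\frac{(\mathcal H-\epsilon)N}{\log(Cr/\sigma)}-n-1$$

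*experiments, then its success probability is at most $e^{-N/C}$ on some linear plant that satisfies Assumptions 1–3 and whose disturbances are independent and uniform on the ball of radius $\sigma$.*

The proof follows, backwards in time, the set of states from which an experiment can survive. After $j$ visits, the appropriate measure of this set is $j$-dimensional. For $\Omega\subset\mathbb R^n$, $v:\mathbb R^n\to[0,1]$ and $1\le j\le n$, define

$$\operatorname{rad}_j(\Omega)=\inf\Big(\sum_iR_i^j\Big)^{1/j},\qquad [v]_j=\sup_{t>0}\,t^2\operatorname{rad}_j(\{v>t\}),$$

where the infimum is over countable covers of $\Omega$ by balls of radii $R_i$. Both quantities are nonincreasing in $j$. Let $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_n)$.

**Lemma 1** (One backward step). *Let $v:\mathbb R^n\to[0,1]$ be lower semicontinuous.*

*(a) If the first $j$ coordinates of a random vector $y$ have a density bounded by $\beta^{-j}$, then $\mathbb Ev(y)\le(8[v]_j/\beta)^{1/2}$.*

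*(b) Let $0\le j\le n$ and let $O\in\mathbb R^{(n+1)\times j}$ have orthonormal columns. Let the first $j$ rows of $H\in\mathbb R^{n\times j}$ form an invertible matrix $W$. For $w\in\mathbb R^n$, $h\sim\mathcal N(0,I_n)$ and $z=\operatorname{col}(a,y)$, put*

$$v^-(y)=\sup_{a\in\mathbb R}\mathbb E\,v\big(\Sigma(HO^\top z+\|z-OO^\top z\|h)+w\big).$$

*Then $v^-$ is lower semicontinuous and, with $j'=\max\{j,1\}$,*

$$[v^-]_{j'}\le C_1(1+\|W^{-1}\|)\,[v]_{j'}/\bar\mu_j .$$

*Here $C_1\ge1$ depends only on $n$, and $\|W^{-1}\|=0$ if $j=0$.*

*Proof.* The projection of $\{v>t\}$ on the first $j$ coordinates has measure at most $(2[v]_j/t^2)^j$. Thus $\Pr(v(y)>t)\le\min\{1,2[v]_j/(\beta t^2)\}$, and integration over $t$ gives (a).

In (b), semicontinuity follows from Fatou's lemma. If $j=0$, then (a) gives $v^-(y)^2\le8[v]_1/(\mu_1\|y\|)$, which proves the claim.

Let $j\ge1$. For $\zeta\in\mathbb R^j$, let $\phi(\zeta)$ be the supremum of $v(\Sigma y'+w)$ over all $y'$ whose first $j$ coordinates are $\zeta$. The function $\phi$ is lower semicontinuous, and $\{\phi>t\}$ has measure at most $(\alpha/t^2)^j$, where $\alpha=2[v]_j/\bar\mu_j$. Hence

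$$\int_{\{\phi>t/4\}}\phi\le\frac t2\,(16\alpha/t^2)^j.\tag{2}$$

Suppose that $v^-(y)>t$, and choose $a$ for which the expectation exceeds $t$. Put $\zeta=WO^\top z$ and $\varrho=\|z-OO^\top z\|$. The standard Gaussian density is at most twice a mixture of uniform densities on centered balls of radius at least one. Therefore $\phi$ has average larger than $t/2$ on some ball $\mathcal B$ with center $\zeta$ and positive radius $R\ge\varrho$. If $\varrho=0$, this follows from semicontinuity instead. The measure of $\mathcal B$ is then at most $4/t$ times the integral of $\phi$ over $\mathcal B\cap\{\phi>t/4\}$.

By (2), these balls have bounded radii. Vitali's covering lemma yields a disjoint subfamily, with centers $\zeta_i$ and radii $R_i$, such that each ball $\mathcal B$ meets a member with $R_i\ge R/2$. Again by (2), the subfamily has total measure at most $2(16\alpha/t^2)^j$. Finally,

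$$\|z-OW^{-1}\zeta_i\|\le\varrho+\|W^{-1}\|\,\|\zeta-\zeta_i\|\le(2+3\|W^{-1}\|)R_i.$$

Dropping the first coordinate of $z$ gives the required cover of $\{v^->t\}$. □

*Proof of Theorem 1.* The block length $\tau$ is a large constant, fixed in Step 4. The constants $c_0,C_1,\dots,C_4$ depend only on $n$. Let $M=\lfloor N/\tau\rfloor$ and $D=\operatorname{diag}(e^{\lambda_i})$.

*Step 1: the plants.* Let $G_b=[g_b\ \ U_b]\in\mathbb R^{n\times(n+1)}$, $b=0,\dots,M$, have independent standard Gaussian entries. Let $a_b$ be the first entry of $u_{b\tau}$, let $z_b=\operatorname{col}(a_b,y_b)$, and set

$$x_{k+1}=\begin{cases}DG_bz_b+w_k,&k=b\tau,\\ Dx_k+w_k,&\text{otherwise.}\end{cases}$$

Then $y_{b+1}=\Sigma G_bz_b+\tilde w_b$, where $\tilde w_b$ depends only on the disturbances in block $b$.

Let $\mathcal E$ be the event that, for every $b$:

- $\|\wedge^jU_b-I\|\le1/3$ for all $j\le n$, and $\|g_b\|\le1$;
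- $g_b$ is at distance at least $1/2$ from the span of the vectors $U_b\Phi_{b\tau,t\tau+1}Dg_t$, $\max\{0,b-n+1\}\le t<b$.

That span has dimension less than $n$. Exposing the matrices in order thus gives $\Pr(\mathcal E)\ge c_0^{M+1}$ with $c_0>0$.

On $\mathcal E$, the input columns of any $n$ consecutive blocks, propagated to a common time, have a determinant bounded away from zero. The Gramian over any $n\tau$ steps is therefore uniformly positive definite, and Assumption 2 holds for large $L$.

To check Assumption 3, let $\Phi$ be a product of $t$ matrices $\Sigma U_b$. Clearly $\|\wedge^j\Phi\|\le(2p_j)^t$. Suppose that $j=n$ or $\lambda_j>\lambda_{j+1}$. For large $\tau$, the diagonal matrix $\wedge^j\Sigma$ has first entry $p_j$ and all others at most $p_j/3$. Hence $\wedge^j(\Sigma U_b)$ preserves the cone $\{\operatorname{col}(v_1,v'):\|v'\|\le|v_1|\}$, and on it multiplies $|v_1|$ by at least $p_j/2$. This gives $\|\wedge^j\Phi\|\ge(p_j/2)^t$.

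The last bound extends to every $j$, because $\log\|\wedge^j\Phi\|$ is concave in $j$, while $\log p_j$ is affine between consecutive such indices (including $j=0$). Thus $4^{-t}\le s_i(\Phi)/\mu_i^t\le4^t$. Assumption 3 follows for $\tau\ge\epsilon^{-1}\log4$ and large $L$.

*Step 2: what the learner knows.* We work under the unconditioned Gaussian law. We may assume that the learner never stops an experiment itself. An experiment *visits* block $b$ if it has stayed in the tube up to time $b\tau$.

At the $i$-th visit to block $b$, with $i\le n+1$, choose a unit vector $o_{b,i}$, orthogonal to $o_{b,1},\dots,o_{b,i-1}$, such that $z_b\in\operatorname{span}(o_{b,1},\dots,o_{b,i})$ and $o_{b,i}^\top z_b\ge0$. Reveal $h_{b,i}=G_bo_{b,i}$ to the learner, and also reveal each disturbance after it acts. These data determine all the measurements. By rotational invariance, the whole process can be generated from an array $(h_{b,i})$ of independent standard Gaussian vectors.

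Let $W_{b,j}$ consist of the first $j$ rows of $[h_{b,1}\cdots h_{b,j}]$. Let $j^\star\le n$ be the largest index with $\bar\lambda_{j^\star}>0$. For $0\le j\le j^\star$, put

$$\gamma_{b,j}=\tau\bar\lambda_j-\log\big(C_1(1+\|W_{b,j}^{-1}\|)\big).$$

*Step 3: one experiment.* Condition on all earlier experiments. Let $j_b$ be the number of earlier visits to block $b$, which is nonincreasing in $b$. Let $b_0$ be the first block with $j_b\le j^\star$, and fix $b_0<b_1\le M$. Condition also on the disturbances $w_k$, $k\ge b_0\tau$, of the present experiment.

Let $v_{b_1}$ be the indicator of $\{\|y\|<2r\}$, so that $[v_{b_1}]_j\le2r$ for all $j$. For $b_0\le b<b_1$, define $v_b=v_{b+1}^-$ as in Lemma 1(b), with

$$j=j_b,\qquad O=[o_{b,1}\cdots o_{b,j}],\qquad H=[h_{b,1}\cdots h_{b,j}],\qquad w=\tilde w_b.$$

The vector $h_{b,j_b+1}$ has not been revealed yet. By backward induction, $v_b(y_b)$ therefore bounds the conditional probability of staying in the tube up to time $b_1\tau$.

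Apply Lemma 1(b) at each block, using that $[v]_j$ is nonincreasing in $j$. Then apply Lemma 1(a) to $y_{b_0}$, which contains the independent uniform term $w_{b_0\tau-1}$. We obtain

$$\Pr(\text{in the tube up to time }b_1\tau)\le C_2\sqrt{r/\sigma}\,\exp\Big(-\frac12\sum_{b=b_0}^{b_1-1}\gamma_{b,j_b}\Big).\tag{3}$$

Let $\Upsilon$ be the sum of $\gamma_{b,j_b}$ over the blocks $b_0\le b<M$ that the experiment traverses entirely inside the tube. For $t\ge0$, apply (3) to the first $b_1$ at which the partial sum exceeds $t$. This gives $\Pr(\Upsilon>t)\le C_2\sqrt{r/\sigma}\,e^{-t/2}$, and hence

$$\mathbb E\big[e^{\Upsilon/4}\mid\text{earlier experiments}\big]\le(C_3r/\sigma)^{1/4}.\tag{4}$$

*Step 4: all experiments.* Append $n+1$ runs of the returned policy, for a total of $S'=S+n+1$ experiments. Let $\mathcal A$ be the event that at least $n+1$ of them are completed.

On $\mathcal A$, each pair $(b,j)$ with $b<M$ and $j\le j^\star$ corresponds to exactly one visit. Each experiment visits at most one block that it does not traverse, and $\gamma_{b,j}\le\tau\lambda_1$. Thus

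$$\sum_{e=1}^{S'}\Upsilon_e\ge M\tau\mathcal H-\mathcal R-S'\tau\lambda_1,\qquad \mathcal R=\sum_{b<M}\sum_{j\le j^\star}\log\big(C_1(1+\|W_{b,j}^{-1}\|)\big).$$

A square Gaussian matrix satisfies $\mathbb E\|W^{-1}\|^{1/2}<\infty$. By Hölder's inequality and independence across blocks, $\mathbb Ee^{\mathcal R/(2n)}\le C_4^M$.

Take $C\ge C_3e^{\tau\lambda_1}$, and $N$ so large that $M\tau\mathcal H\ge(\mathcal H-\epsilon/3)N$. By the bound on $S$, the event $\mathcal A$ implies that

$$\mathcal R\ge\epsilon N/3\qquad\text{or}\qquad\sum_e\Upsilon_e\ge S'\log(C_3r/\sigma)+\epsilon N/3.$$

Markov's inequality and (4) give

$$\Pr(\mathcal A\mid\mathcal E)\le c_0^{-M-1}\big(C_4^Me^{-\epsilon N/(6n)}+e^{-\epsilon N/12}\big).$$

Since $M\le N/\tau$, we can fix $\tau$ so that the right-hand side is at most $e^{-\epsilon N/(24n)}$ for large $N$. By Jensen's inequality, the success probability given $\mathcal E$ is at most $\Pr(\mathcal A\mid\mathcal E)^{1/(n+1)}$. The same bound therefore holds for some plant in $\mathcal E$. □

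*Remark 1* (Collecting rollouts). The proof bounds the probability of obtaining even $n+1$ completed experiments. It therefore applies to the data collection step of any method that, like [2], fits a local problem to at least $n+1$ full rollouts inside the tube. △

## III. Data-Driven Tracking with the Optimal Number of Experiments

### A. The algorithm

Set

$$\Lambda=\log(1/\sigma),\qquad\tau=\lceil\Lambda^{1/3}\rceil,\qquad\eta=e^{-\tau^2},\qquad\Gamma=e^{(n+1)^2\epsilon\tau}.$$

All statements below hold for sufficiently small $\sigma$, uniformly in $N$. The letter $E$ denotes a bound of the form $e^{C\tau}$, where $C$ is independent of $N$ and $\sigma$ and may change from line to line. In particular, $E\eta\to0$.

We write $\alpha\lesssim\beta$ if $\alpha\le\Gamma^c\beta$ with $c$ depending only on $n$. We write $\alpha\ll\beta$ if $\Gamma^\theta\alpha\lesssim\beta$. Only finitely many exponents $c$ occur, and none depends on $\theta$. We fix $\theta=\theta(n)$ larger than all of them, so that $\alpha\ll\beta$ implies $\alpha/\beta\to0$.

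For $0\le j,l\le n$, define

$$\rho_j=\Gamma^{\theta(n+1-j)}\max\{1,\bar\mu_j\},\qquad K_l=\prod_{i=1}^l\frac{\rho_{i-1}}{\mu_i},$$

with $K_0=1$. Then

$$\bar\mu_j\ll\rho_j,\qquad \rho_j\ll\rho_{j-1},\qquad K_{l-1}\ll K_l.\tag{5}$$

*Block dynamics.* In block $b$, the first $L$ inputs are $a_b\omega_b$ and the others are zero. The amplitude $a_b$ is a scalar. The waveform $\omega_b$ is drawn uniformly from the unit ball of $\mathbb R^{mL}$ and is reused in later experiments.

Let $z_b=\operatorname{col}(a_b,y_b)$. If $\|z_b\|\le E\eta$, then Assumption 1 and induction over the steps of the block show that the state stays below $E(\|z_b\|+\sigma)$, and that

$$\|y_{b+1}-F_b^\star z_b\|\le E(\sigma+\|z_b\|^2),\qquad F_b^\star=\Phi_{(b+1)\tau,b\tau}\,[\,\mathcal C_b\omega_b\ \ I\,].\tag{6}$$

Here $\mathcal C_b$ is the $L$-step reachability matrix multiplied on the left by $\Phi_{b\tau+L,b\tau}^{-1}$. By Assumption 2, its $n$ singular values lie between positive constants. By Assumption 3, $\|\wedge^iF_b^\star\|\le\Gamma p_i$.

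*Krylov bases.* Identify $\mathbb R^n$ with $\{0\}\times\mathbb R^n\subset\mathbb R^{n+1}$, and let $q^0=\operatorname{col}(1,0)$. A *model* is a sequence of matrices $F_b\in\mathbb R^{n\times(n+1)}$. Its impulse responses are $\psi_{b,0}=q^0$ and $\psi_{b+1,t+1}=F_b\psi_{b,t}$. Gram–Schmidt orthonormalization of $\psi_{b,0},\psi_{b,1},\dots$ gives vectors $q_b^0=q^0,q_b^1,\dots$. Put

$$\mathcal Y_b^l=\operatorname{span}(\psi_{b,0},\dots,\psi_{b,l-1}),\qquad V_b^l=\operatorname{vol}(\psi_{b,1},\dots,\psi_{b,l}),\qquad V_b^0=1.$$

If $J(F,\mathcal V)$ is the factor by which $F$ multiplies volumes in the subspace $\mathcal V$, then

$$V_{b+1}^l=J(F_b,\mathcal Y_b^l)\,V_b^{l-1}.\tag{7}$$

*Segments.* Group the blocks into *segments* of

$$\ell=\Big\lfloor\frac{\Lambda-(n+2)\tau^2}{\sum_{j=0}^n\log\rho_j}\Big\rfloor$$

blocks. The remaining blocks form a shorter segment if there are at least $12n(n+1)$ of them. Within a segment, let $I_j$ be the interval obtained by removing $5n(j+1)$ blocks at each end. The input $u_k$ is zero wherever it is not specified.

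Each segment receives visits $j=0,\dots,n$. In a segment that starts at block $b_s$, the target size for visit $j$ is

$$d_b^j=D_j\rho_j^{\,b-b_s},\qquad D_n=\sigma/\eta,\qquad D_{j-1}=D_j\rho_j^\ell/\eta.$$

The choice of $\ell$ ensures that $\sigma/\eta\le d_b^j\le\eta$.

*Visits.* Let $z_b^i=\operatorname{col}(a_b^i,y_b^i)$ be the data of visit $i$. Put $\mathcal Z_b^l=\operatorname{span}(z_b^0,\dots,z_b^{l-1})$, with $\mathcal Z_b^0=\{0\}$. During visit $j$, the controller is active on $I_j$ and on the $n$ blocks before it.

For $j=0$, it applies $a_b=d_b^0$. For $j\ge1$, it computes the least-squares model

$$\hat F_b=Y_{b+1}Z_b^+,\qquad Z_b=[z_b^0\cdots z_b^{j-1}],\qquad Y_{b+1}=[y_{b+1}^0\cdots y_{b+1}^{j-1}],\tag{8}$$

on $I_{j-1}$, together with its Krylov bases. Let $\Pi_b$ be the orthogonal projector onto $\mathcal Y_b^j$. The amplitude $a_b$ is chosen so that the truncated model $y_{b+1}=\hat F_b\Pi_bz_b$ predicts

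$$\langle y_{b+j},q_{b+j}^j\rangle=d_{b+j}^j.\tag{9}$$

This prediction does not depend on later inputs. The visit is subject to three tests.

- **T1.** While active, the controller is well defined and $\|z_b^j\|\le2K_nd_b^j$. This is checked before the input is applied.
- **T2.** For $b\in I_j$, one has $\frac12d_b^j\le\operatorname{dist}(z_b^j,\mathcal Z_b^j)\le2d_b^j$.
- **T3.** If $j=n$, the model (8) fitted on $I_n$ to all $n+1$ visits has $V_b^n\ge p_1\cdots p_n/(2\Gamma)$ wherever $V_b^n$ is defined.

A segment is *finished* when visit $n$ passes the tests. Its *deadbeat controller* divides $I_n$ into batches of $n$ blocks. In each batch, it applies the amplitudes that steer the model of T3 from the measured state to zero.

---

**Algorithm 1** Data-driven tracking of an unstable trajectory

**Input:** nominal trajectory and constants of Assumptions 1–3

**Output:** a tracking policy

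1. **while** some segment is unfinished **do**
2. &emsp;discard the data and waveforms of the unfinished segments, and number these segments $s=1,2,\dots$
3. &emsp;**for** $e=1,2,\dots$, until all segments are finished or a test fails, **do**
4. &emsp;&emsp;draw the waveforms of segment $e$, if it exists
5. &emsp;&emsp;request $x_0=0$ and apply the deadbeat controllers on the finished segments
6. &emsp;&emsp;in the same experiment, make visit $j=e-s$ to each unfinished segment $s\le e$
7. &emsp;&emsp;stop the experiment after the last of these visits, or as soon as a test fails
8. **return** the deadbeat controllers, with request $x_0=0$

---

**Theorem 2** (Upper bound). *Let Assumptions 1–3 hold and let $\delta>0$. There are $c_n$, depending only on $n$, and $\sigma_0,C>0$, independent of $N$ and of the plant, such that the following hold for $\sigma\le\sigma_0$. No experiment of Algorithm 1 leaves the tube. With probability at least $1-\delta$, the algorithm terminates after at most*

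$$n+3+\frac{(\mathcal H+c_n\epsilon)N}{\log(1/\sigma)}$$

*experiments. For all admissible disturbances, the returned policy keeps $\|x_k\|$ and $\|u_k\|$ below $\sigma e^{C(\log(1/\sigma))^{1/3}}$ over the whole horizon.*

### B. Analysis

Call the waveforms of a segment a *good draw* if the model $F^\star$ satisfies $V_b^l\ge p_1\cdots p_l/\Gamma$ for all $l\le n$ and all blocks of the segment except the first $n$.

**Lemma 2** (Good draws). *A draw is good with probability at least $1-C\ell e^{-\epsilon\tau}$. For a good draw, every model $F$ with $\|F_b-F_b^\star\|\le E\eta$ satisfies, on $I_0$ and for $l\le n$,*

$$\|\wedge^lF_b\|\lesssim p_l,\qquad J(F_b,\mathcal Y_b^l)\gtrsim p_l,\qquad V_b^l\ge p_1\cdots p_l/(2\Gamma).$$

*Proof.* For the model $F^\star$ and $t\ge1$, one has $\psi_{b,t}=\Phi\,\mathcal C_{b-t}\omega_{b-t}$, where $\Phi=\Phi_{b\tau,(b-t)\tau}$. Expose these vectors in the order $t=l,\dots,1$.

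At step $i=l+1-t$, there is a unit vector $o$, orthogonal to the $i-1$ vectors already exposed, with $\|\Phi^\top o\|\ge s_i(\Phi)$. Except with probability $Ce^{-\epsilon\tau}$,

$$|o^\top\psi_{b,t}|\ge e^{-\epsilon\tau}s_i(\Phi)\ge L^{-1}e^{-\epsilon\tau(t+1)}\mu_i^t.$$

The product of these lower bounds is at least $\Gamma^{-1}\prod_{i\le l}\mu_i^{l+1-i}=p_1\cdots p_l/\Gamma$. A union bound proves the first claim.

By (7), we also have $V_b^l\le\Gamma^lp_1\cdots p_l$, and hence $J(F_b^\star,\mathcal Y_b^l)\gtrsim p_l$. A perturbation of size $E\eta$ changes the volumes and the norms of the exterior powers by at most $E\eta$. This is negligible, since all the bounds involved exceed $1/E$. □

**Lemma 3** (Triangular form). *Let $F\in\mathbb R^{n\times(n+1)}$ satisfy $\|\wedge^iF\|\lesssim p_i$ for $i\le n$. Let $\mathcal V^1\subset\dots\subset\mathcal V^j$ satisfy $\dim\mathcal V^i=i$ and $J(F,\mathcal V^i)\gtrsim p_i$, where $j\le n$. Take orthonormal bases whose first $i$ vectors span $\mathcal V^i$ and $F\mathcal V^i$, respectively, for each $i\le j$.*

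*In these bases, the first $j$ columns of $F$ are upper triangular with $|F_{ii}|\gtrsim\mu_i$, and all entries of row $i$ are $\lesssim\mu_{\min\{i,j+1\}}$ in modulus. Consequently:*

*(a) $\operatorname{dist}(Fz,F\mathcal V^i)\lesssim\mu_{i+1}\operatorname{dist}(z,\mathcal V^i)$ for $i\le j$, $i<n$;*

*(b) $\|z\|\lesssim\|Fz\|/\mu_i$ for $z\in\mathcal V^i$;*

*(c) for each $z$ there is $z'\in\mathcal V^j$ with $\|z'\|\lesssim\|z\|$ and $\|Fz-Fz'\|\lesssim\mu_j\|z\|$.*

*Proof.* For $t\le j$, the leading principal minor of order $t$ has modulus $J(F,\mathcal V^t)$, which is both $\gtrsim p_t$ and $\lesssim p_t$. This gives the diagonal entries.

Given a row $i$, let $t=\min\{i,j+1\}$. The first $t-1$ entries of this row vanish. Bordering the leading block of order $t-1$ with row $i$ and a column $l\ge t$ gives a minor of modulus $\gtrsim p_{t-1}|F_{il}|$. Since this minor is $\lesssim p_t$, we get $|F_{il}|\lesssim\mu_t$.

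Each leading block of order at most $j$ is thus $\operatorname{diag}(\mu_i)$ times a triangular matrix whose norm and inverse norm are $\lesssim1$. Claims (a)–(c) follow. □

The next lemma shows that the experiments, although they contain no isolated impulses, span nearly the same spaces as the impulse responses.

**Lemma 4** (Data spaces and Krylov spaces). *Let $1\le j\le n$, and let visits $0,\dots,j-1$ satisfy T2 on an interval of blocks. Let a model satisfy there $F_bZ_b=Y_{b+1}$ and $\|\wedge^iF_b\|\lesssim p_i$ for $i\le n$. Assume that one of the two conditions*

$$J(F_b,\mathcal Y_b^l)\gtrsim p_l\quad(l\le j),\qquad\qquad J(F_b,\mathcal Z_b^l)\gtrsim p_l\quad(l\le j)$$

*holds on the interval. Then, after removing its first $j$ blocks, both conditions hold, and*

$$\operatorname{dist}(q_b^i,\mathcal Z_b^l)\lesssim K_i/K_l,\qquad 0\le i<l\le j.\tag{10}$$

*Proof.* We use induction on $l$, removing one block at each step. Assume that the conclusions hold at block $b$ for all indices below $l$. We prove them at block $b+1$ for $l$.

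Write $\mathcal X^t=F_b\mathcal Z_b^t$ and $\vartheta_t=\operatorname{dist}(q^0,\mathcal Z_{b+1}^t)$. Computing $\operatorname{vol}(q^0,z_{b+1}^0,\dots,z_{b+1}^{t-1})$ in two ways gives

$$\vartheta_t=\frac{\operatorname{vol}(y_{b+1}^0,\dots,y_{b+1}^{t-1})}{\operatorname{vol}(z_{b+1}^0,\dots,z_{b+1}^{t-1})}=J(F_b,\mathcal Z_b^t)\,\frac{\operatorname{vol}(z_b^0,\dots,z_b^{t-1})}{\operatorname{vol}(z_{b+1}^0,\dots,z_{b+1}^{t-1})}.$$

By T2, the last ratio equals $1/(\rho_0\cdots\rho_{t-1})=1/(p_tK_t)$ up to a factor $4^t$. Hence $\vartheta_l\lesssim1/K_l$, which is (10) for $i=0$. By the induction hypothesis, also $\vartheta_t\gtrsim1/K_t$ for $t<l$.

Let $y\in\mathcal X^t$ with $t<l$. There is $a$ such that $aq^0+y\in\mathcal Z_{b+1}^t$. Then $|a|\vartheta_t=\operatorname{dist}(y,\mathcal Z_{b+1}^t)\le\|y\|$, and so

$$\operatorname{dist}(y,\mathcal Z_{b+1}^l)=|a|\vartheta_l\lesssim(K_t/K_l)\|y\|.$$

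Decomposing an arbitrary $y\in\mathbb R^n$ orthogonally along $\{0\}=\mathcal X^0\subset\dots\subset\mathcal X^{l-1}\subset\mathbb R^n$, we obtain

$$\operatorname{dist}(y,\mathcal Z_{b+1}^l)\lesssim\max_{1\le t\le l}\frac{K_t}{K_l}\operatorname{dist}(y,\mathcal X^{t-1}).\tag{11}$$

Take $y=q_{b+1}^i$ with $1\le i<l$. The terms of (11) with $t\le i$ are at most $K_i/K_l$. By Lemma 3(b), $y=F_bz$ with $z\in\mathcal Y_b^i$ and $\|z\|\lesssim1/\mu_i$. For $t>i$, Lemma 3(a) and the induction hypothesis give

$$\operatorname{dist}(y,\mathcal X^{t-1})\lesssim\mu_t\operatorname{dist}(z,\mathcal Z_b^{t-1})\lesssim\frac{\mu_t}{\mu_i}\,\frac{K_{i-1}}{K_{t-1}}.$$

The corresponding term of (11) is thus $\lesssim(\rho_{t-1}/\rho_{i-1})K_i/K_l\le K_i/K_l$. This proves (10).

By (5) and (10), the unit $l$-vectors representing $\mathcal Y_{b+1}^l$ and $\mathcal Z_{b+1}^l$ differ, up to sign, by $\ll1$. The two volume factors of $F_{b+1}$ then differ by $\ll p_l$, so both are $\gtrsim p_l$. □

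**Lemma 5** (One more visit). *Suppose that the draw of a segment is good and that visits $0,\dots,j-1$ passed the tests. If the state enters the segment with norm at most $E\eta D_j$, then visit $j$ passes the tests.*

*Proof.* Write $d_b=d_b^j$ and $z_b=z_b^j$, and let $b_0$ be the first active block. Only $O(n^2)$ blocks of the segment precede $b_0$, so $\|y_{b_0}\|\le E\eta d_{b_0}$.

If $j=0$, then (6) and $\|F_b^\star\|\ll\rho_0$ give $\|y_b\|\le d_b$ by induction. Thus $d_b\le\|z_b\|\le2d_b$, as required. Let $j\ge1$.

*Step 1: the fitted model.* By T1 and T2, the matrix with columns $z_b^i/d_b^i$, $i<j$, has norm at most $E$ and volume at least $2^{-j}$. Its pseudoinverse therefore has norm at most $E$. By (6), the residual of column $i$ is at most $E\eta d_b^i$. Hence the model

$$\tilde F_b=F_b^\star+(Y_{b+1}-F_b^\star Z_b)Z_b^+$$

fits the data exactly on $I_{j-1}$ and satisfies

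$$\|\tilde F_b-F_b^\star\|\le E\eta.\tag{12}$$

Lemmas 2 and 4 give $J(\tilde F_b,\mathcal Z_b^l)\gtrsim p_l$. The model $\hat F_b$ is $\tilde F_b$ composed with the orthogonal projector onto $\mathcal Z_b^j$. So Lemma 4, with its second condition, applies to $\hat F$.

From now on, the Krylov bases are those of $\hat F$. Complete $q_b^0,\dots,q_b^j$ to an orthonormal basis, and let $\zeta_{b,i}$ be the coordinates of $z_b$ in it.

*Step 2: the plant in these coordinates.* Let $z_b^\perp$ be the component of $z_b$ orthogonal to $\mathcal Z_b^j$. By Lemma 3(c), applied to $\tilde F_b$ and the spaces $\mathcal Z_b^l$, the vector $(\tilde F_b-\hat F_b)z_b=\tilde F_bz_b^\perp$ equals $\hat F_bz'$ up to an error $\lesssim\mu_j\|z_b^\perp\|$, where $\|z'\|\lesssim\|z_b^\perp\|$.

Now apply Lemma 3 to $\hat F_b$ and the spaces $\mathcal Y_b^l$. Together with (6) and (12), it shows that, whenever $\|z_b\|\le2K_nd_b$,

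$$\begin{aligned}\zeta_{b+1,i}&=\mu_i\Big(\sum_{l=i-1}^{j-1}T_{b,il}\,\zeta_{b,l}+e_{b,i}\Big),&&1\le i\le j,\\ \zeta_{b+1,i}&=\mu_je_{b,i},&&i>j.\end{aligned}\tag{13}$$

Here $|T_{b,il}|\lesssim1$, $|T_{b,i,i-1}|\gtrsim1$, and

$$\|e_b\|\lesssim\|z_b^\perp\|+\max_{l\ge j}|\zeta_{b,l}|+E\eta d_b.\tag{14}$$

The truncated model is (13) with $e_b=0$. In particular, (9) determines $a_b=\zeta_{b,0}$ uniquely.

*Step 3: the closed loop.* We prove by induction on $b$ that $\|z_b^\perp\|\le2d_b$, $\max_{l\ge j}|\zeta_{b,l}|\le2d_b$ and $\|z_b\|\le2K_nd_b$. By (14), the induction hypothesis gives $\|e_{b'}\|\lesssim d_{b'}$ for $b'<b$, with a fixed exponent. For the start, regard the states, inputs and targets before block $b_0$ as zero, and $y_{b_0}$ as produced by a term $e_{b_0-1}$ of norm at most $d_{b_0}/\rho_j$.

In (13), an effect moves up by at most one index per block. The effect of $e_{b'}$ on coordinate $j$ at block $b'+s$, for $1\le s\le j$, is therefore

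$$\lesssim\mu_j\mu_{j-1}\cdots\mu_{j-s+1}\,d_{b'}\le\bar\mu_j^s\,d_{b'}\ll d_{b'+s}.\tag{15}$$

Let $\hat\zeta_{b+t,i}$, $0\le t\le i\le j$, be the predictions of the truncated model from $z_b$. They do not depend on later inputs. By (9) and (15), $\hat\zeta_{b+t,j}$ differs by $\ll d_{b+t}$ from its target. This target is $d_{b+t}$ if $b+t\ge b_0+j$, and zero otherwise. Moreover, (13) gives $|\zeta_{b,i}|\ll d_b$ for $i>j$.

To bound the lower coordinates, set

$$\alpha_i=\frac{K_i}{K_j}\max_{0\le t\le i}\frac{|\hat\zeta_{b+t,i}|}{d_{b+t}},$$

so that $\alpha_j\le2$. Solving row $i$ of the truncated model for coordinate $i-1$, and using (5), gives

$$\alpha_{i-1}\lesssim\frac{\rho_j}{\rho_{i-1}}\alpha_i+\sum_{l=i}^{j-1}\frac{K_{i-1}}{K_l}\alpha_l\ll\max_{l\ge i}\alpha_l.$$

Hence $|\zeta_{b,i}|\ll(K_j/K_i)d_b$ for $i<j$, which yields the bound on $\|z_b\|$.

By (10), it also follows that $\operatorname{dist}(z_b-\zeta_{b,j}q_b^j,\mathcal Z_b^j)\ll d_b$. The vector $q_b^j$ is orthogonal to $\mathcal Y_b^j$, so its distance from $\mathcal Z_b^j$ is $1-o(1)$. Thus $\|z_b^\perp\|=|\zeta_{b,j}|+o(d_b)$. This closes the induction and proves T1 and T2.

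Finally, let $j=n$. The argument leading to (12), applied to all $n+1$ visits, shows that the model of T3 is within $E\eta$ of $F^\star$. Test T3 then follows from Lemma 2. □

*Proof of Theorem 2.* Consider a finished segment. Whether or not its draw is good, T1 and T2 put the fitted model within $E\eta$ of $F^\star$, as in (12). By T3, its $n$-block reachability matrices have inverses bounded by $E$. A deadbeat batch that starts from $y$, with $\|y\|\le E\eta$, therefore uses inputs of size at most $E\|y\|$ and ends at a state $y'$ with

$$\|y'\|\le E\eta\|y\|+E\sigma.\tag{16}$$

Consecutive batches are separated by $O(n^2)$ blocks, which amplify the state by at most $E$. Since $E\eta\to0$, the states and inputs stay below $E\sigma$ on the finished segments, and on the remainder of the horizon once all segments are finished. This proves the claim on the returned policy.

During a visit, T1 keeps the state below $E\eta\le r$, so no experiment leaves the tube. Visit $j$ is entered either with a state of norm at most $E\sigma\le E\eta D_j$, or from visit $j+1$ to the preceding segment. In the latter case, the norm is at most $ED_{j+1}\rho_{j+1}^\ell=E\eta D_j$. By Lemma 5, a test can fail only on a segment with a bad draw. That draw is then discarded, so there are no more failures than bad draws.

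Let $n_s\le1+N/(\ell\tau)$ be the number of segments. An execution of the inner loop that finishes $g$ segments uses at most $g+n+1$ experiments if it ends in a failure, and at most $g+n$ otherwise. So, if the algorithm has not terminated after $S$ experiments, of which $S_f$ ended in a failure, then

$$S<n_s+n+(n+1)S_f.$$

Each experiment makes at most one draw. Since $\ell=O(\tau^2)$, a draw is bad with probability at most $\pi=C\ell e^{-\epsilon\tau}=o(1)$. By Markov's inequality, $S_f\le\sqrt\pi\,S$ with probability at least $1-\sqrt\pi$. With this probability,

$$\Big\lceil\frac{n_s+n}{1-(n+1)\sqrt\pi}\Big\rceil$$

experiments suffice.

Finally, $\sum_j\log\rho_j=\tau(\mathcal H+c\epsilon)$ with $c$ depending only on $n$. Thus $\ell\tau=(1-o(1))\Lambda/(\mathcal H+c\epsilon)$, and the claim follows with $c_n=c+1$. □

### C. Consequences

Theorems 1 and 2 together give the main result.

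**Corollary 1** (Experiment complexity). *Let $\lambda_1>0$, $\epsilon>0$ and $L\ge L_0$. For the class defined by Assumptions 1–3, as $\sigma\to0$ and $N/\log(1/\sigma)\to\infty$,*

$$\mathcal H-\epsilon-o(1)\le\frac{\log(1/\sigma)}{N}\,S^\star(N,\sigma)\le\mathcal H+c_n\epsilon+o(1).$$

Once the plant can be kept in the tube, the data needed by an iterative LQ step cost a number of experiments that is independent of the horizon.

**Corollary 2** (Identification of the local LQ problem). *In the setting of Theorem 2, after Algorithm 1 terminates, $2(n+m)$ further experiments inside the tube determine every $A_k$ and $B_k$ with error at most $\sigma^{1/2-o(1)}$.*

*Proof.* Number the deadbeat batches consecutively along the horizon. Perform $n+m$ experiments that use only the even batches, and $n+m$ that use only the odd ones.

In each group, experiment $i\le n$ takes $\sqrt\sigma$ times the $i$-th unit vector as its requested initial state and as the endpoint to which the batches steer. Its other inputs are zero. Experiment $n+i$ requests and steers to zero, and applies $\sqrt\sigma$ times the $i$-th unit input outside the batches in use. As in (16), all states stay below $E\sqrt\sigma$, and the endpoints are reached up to $E\eta\sqrt\sigma$.

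For one of the two groups, a given time $k$ lies outside the batches in use. It then comes $O(n^2)$ blocks after the end $k'$ of such a batch, or after $k'=0$. The $n+m$ vectors $\operatorname{col}(x_k,u_k)$ of that group form, up to an error $E\eta\sqrt\sigma$, a matrix

$$\sqrt\sigma\begin{bmatrix}\Phi_{k,k'}&\Psi\\0&I\end{bmatrix},\qquad\|\Psi\|\le E.$$

Its inverse is bounded by $E/\sqrt\sigma$, and the residuals in Assumption 1 are at most $E\sigma$. Least squares thus has error at most $E\sqrt\sigma$. □

Assumption 3 may fail for small $\epsilon$ along trajectories whose instability varies greatly. The next theorem replaces it with a one-sided bound.

**Theorem 3** (Largest growth rate only). *Let $\lambda>0$, and replace Assumption 3 by $\|\Phi_{l,k}\|\le Le^{\lambda(l-k)}$ for all $k\le l$. As $\sigma\to0$, uniformly in $N$,*

$$S^\star(N,\sigma)\le n+3+(1+o(1))\frac{(n+1)\lambda N}{\log(1/\sigma)}.$$

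*Conversely, for every $\epsilon'>0$ and all sufficiently large $L$, one has $S^\star(N,\sigma)\ge((n+1)\lambda-\epsilon')N/\log(1/\sigma)$ when $\sigma$ is small enough and $N/\log(1/\sigma)$ is large enough.*

*Proof.* The converse is Theorem 1 with $\lambda_1=\dots=\lambda_n=\lambda-\epsilon$ and small $\epsilon$.

For the upper bound, keep the values of $\tau$ and $\eta$, but use blocks of $L$ steps. Set $\mu_i=\bar\mu_j=1$ and $\Gamma=e^{(n+1)^2\tau}$. By Assumption 2, the singular values of a product over at most $n$ blocks lie between positive constants. Hence (6) and Lemma 2 hold with $\epsilon=1$.

Let each segment consist of $\ell=3n\tau$ blocks, and precede it by $T$ steps with zero input, where

$$T=\Big\lfloor\frac{\Lambda-C\tau^2}{(n+1)\lambda}\Big\rfloor,\qquad D_n=\frac{\sigma e^{\lambda T}}{\eta},\qquad D_{j-1}=\frac{D_j\rho_j^\ell e^{\lambda T}}{\eta}.$$

Since $\ell\sum_j\log\rho_j=O(\tau^2)$, a large constant $C$ ensures that $\sigma/\eta\le d_b^j\le\eta$. Lemmas 3–5 then apply unchanged.

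Suppose that a stretch of $t$ zero inputs starts from $x$, with $e^{\lambda t}(\|x\|+\sigma)\le E\eta$. Variation of constants and induction on $s\le t$ bound the state after $s$ steps by $C'e^{\lambda s}(\|x\|+\sigma)$, because the quadratic terms contribute only a fraction $E\eta$ of this bound. Each visit is therefore entered with a state of norm at most $E\eta D_j$, provided that finished segments are left with norm at most $E\sigma$.

The latter holds by (16). A finished segment contains at least $2\tau$ batches, each contracts by $e^{-\tau^2/2}$ up to the noise term, and $e^{-\tau^3}\le\sigma$. The final part of the horizon, which is shorter than $T+\ell L$, is crossed inside the tube with zero input. There are at most $N/T$ segments, and the count in the proof of Theorem 2 concludes the argument. □

*Remark 2* (Scope). The results are worst-case over plants that may vary arbitrarily in time within the assumptions. A plant that is known to be time-invariant can be much easier to learn. The noise threshold $\sigma_0$ produced by the proof is very small, so Algorithm 1 establishes the optimal constant but is not tuned for practical noise levels. △

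## IV. Example

Table I compares $\mathcal H$ with the entropy $\mathsf h=\sum_i\max\{0,\lambda_i\}$ for some spectra. The second and third rows have the form of the spectra of a frictionless inverted pendulum and cart-pole. Each value refers to the whole class of plants with that spectrum.

**TABLE I.** Entropy and experiment constant, $\lambda>0$

| Growth rates | $\mathsf h$ | $\mathcal H$ |
|---|---|---|
| $\lambda$ | $\lambda$ | $2\lambda$ |
| $\lambda,-\lambda$ | $\lambda$ | $2\lambda$ |
| $\lambda,0,0,-\lambda$ | $\lambda$ | $17\lambda/6$ |
| $\lambda,0,\dots,0$ | $\lambda$ | $(1+\sum_{j=1}^n1/j)\lambda$ |
| $\lambda,\dots,\lambda$ | $n\lambda$ | $(n+1)\lambda$ |

Since $\lambda_j\le\bar\lambda_j\le\mathsf h/j$ for $j\ge1$, one always has

$$\lambda_1+\mathsf h\le\mathcal H\le\lambda_1+\mathsf h\sum_{j=1}^n\frac1j.$$

The fourth row attains the upper bound. Even with a single unstable mode, the neutral modes raise the number of experiments by a factor of order $\log n$. Intuitively, each corrective input excites them, and their later effect on the unstable mode must also be learned. The number of inputs does not appear in $\mathcal H$.

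## V. Conclusions

Along an unstable trajectory, arbitrarily small process noise makes the worst-case number of experiments for data-driven tracking grow linearly with the horizon. Under Assumptions 1–3 and for small noise, the slope is $\mathcal H/\log(1/\sigma)$, up to the tolerance on the growth rates. A least-squares method attains it without leaving the tube, and $2(n+m)$ more experiments identify the local LQ problem. It remains open whether the same constant can be reached with noisy state measurements, with unknown growth rates, or with rates that hold only on average along the trajectory.
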